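# A cube root law for truncated linear estimation of a normal mean under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean $\theta$ of a $N_p(\theta,I_p)$ distribution, $p\ge2$, under squared error loss, when $\theta$ is known to lie in a compact convex set $K$. A truncated linear estimator is the projection onto $K$, in any fixed Euclidean metric, of a fixed affine function of the data. We show that the ratio of the best maximum risk in this class to the minimax risk is, in the worst case over $K$, of exact order $(p/\log p)^{1/3}$. The upper bound is achieved by the better of two members of the class: the maximum likelihood estimator and the truncated linear minimax estimator. Taken separately, these have worst-case ratios of order $p^{1/2}$ and $(p/\log p)^{1/2}$. We also show that on $\ell_q$ balls with $1<q\le2$, no truncated linear estimator improves the maximum risk of maximum likelihood by more than a factor depending on $q$.

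*AMS 2020 subject classifications.* 62C20, 62F30, 62H12, 52A40.

*Keywords and phrases:* Convex constraints, minimax efficiency, truncated linear estimators, linear minimax risk, maximum likelihood, mutual information.

## 1 Introduction

Let $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to a known compact convex set $K\subset\mathbb R^p$ with more than one point. The risk of an estimator $\delta$ is $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Two simple ways of using the constraint are to shrink $X$ linearly and to project it onto $K$. For the ball $\|\theta\|\le m$, Kortbi and Marchand [9] combined them by projecting $aX$ onto the ball. They compared the maximum likelihood estimator $\delta_{\rm mle}$, for which $a=1$, with the truncated linear minimax estimator $\delta_{\rm tlx}$, for which $a=m^2/(m^2+p)$. They showed that $\delta_{\rm tlx}$ asymptotically dominates $\delta_{\rm mle}$ when $m$ is proportional to $\sqrt p$.

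Both estimators make sense for every $K$. Can both be very inefficient on the same set? How much of the loss can be recovered by tuning the linear map and the projection?

For a positive definite matrix $Q$, let $\Pi_K^Q(v)$ minimize $(v-y)'Q(v-y)$ over $y\in K$, and write $\Pi_K$ when $Q=I_p$. We call
$$\delta(x)=\Pi_K^Q(Ax+b) \tag{1.1}$$
a *truncated linear estimator*. The matrices $A,Q$ and the vector $b$ are nonrandom, but they may depend on $K$ in any way.

The risk of $AX+b$ is $\|A\|_F^2+\|(A-I_p)\theta+b\|^2$, where $\|\cdot\|_F$ is the Frobenius norm. This is strictly convex and coercive in $(A,b)$, so a unique pair $(A_*,b_*)$ minimizes its maximum over $K$. We set $\delta_{\rm tlx}(x)=\Pi_K(A_*x+b_*)$ and $\delta_{\rm mle}(x)=\Pi_K(x)$, and denote their maximum risks by $R_{\rm tlx}(K)$ and $R_{\rm mle}(K)$.

Let $R_N(K)$, $R_L(K)$ and $R_T(K)$ be the infimum of the maximum risk over all estimators, over affine estimators, and over the class (1.1), respectively. Then
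$$R_N\le R_T\le \min\{R_{\rm mle},R_{\rm tlx}\},\qquad R_{\rm tlx}\le R_L\le p. \tag{1.2}$$
Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Theorem 1.1.** *Let $p\ge2$, and take suprema over all compact convex $K\subset\mathbb R^p$ with more than one point.*

**(a)** *We have*
$$\sup_K\frac{R_T(K)}{R_N(K)}\ \asymp\ \sup_K\frac{\min\{R_{\rm mle}(K),R_{\rm tlx}(K)\}}{R_N(K)}\ \asymp\ \Big(\frac p{\log p}\Big)^{1/3}.$$

**(b)** *In comparison,*
$$\sup_K\frac{R_{\rm mle}(K)}{R_N(K)}\asymp p^{1/2},\qquad \sup_K\frac{R_{\rm tlx}(K)}{R_N(K)}\asymp\sup_K\frac{R_L(K)}{R_N(K)}\asymp\Big(\frac p{\log p}\Big)^{1/2}.$$

Thus choosing between the two estimators of [9], on the basis of $K$ alone, lowers the exponent from $1/2$ to $1/3$. No other choice of $(A,b,Q)$ improves the worst-case order.

Much is known about linear estimation and projection separately. Donoho, Liu and MacGibbon [4] showed that $R_L\le1.25R_N$ for orthosymmetric, quadratically convex sets. Javanmard and Zhang [7] bounded the ratio for symmetric polytopes by a multiple of the logarithm of the number of facets. Linear estimators can be very inefficient on $\ell_q$ balls with $q<2$ (Donoho and Johnstone [3]).

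Zhang [14] and Chatterjee [2] gave sets on which $\delta_{\rm mle}$ is inefficient by a power of $p$. Using Neykov's characterization of $R_N$ [11], Prasadan and Neykov [12, Corollary 2.12] bounded $R_{\rm mle}$ by $\sqrt{pR_N}$ up to logarithms. The assertion on $\delta_{\rm mle}$ in part (b) is therefore essentially known, as is the lower bound on $R_L/R_N$. Aolaritei, Jordan, Pathak and Ulichney [1] determined when $\delta_{\rm mle}$ is inefficient on $\ell_q$ balls.

The closest earlier idea for combining the two methods is Zhang's projected nearest neighbor estimator [14], developed for sparse regression. It acts linearly on a subspace and by projection on the orthogonal complement, and it is not in general of the form (1.1). Its worst-case risk is the subject of a recent preprint [15], whose full text we have not seen. The choice of projection metric under linear inequality constraints is studied in [5]. We know of no earlier determination of the worst-case efficiency of the class (1.1).

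Section 2 proves the upper bounds. Its main result is a dimension-free inequality between $R_L$ and $R_N$ with a sharp logarithmic factor. Section 3 gives a lower bound valid for all $(A,b,Q)$ at once, and applies it to an extremal set and to $\ell_q$ balls. Section 4 offers some closing comments, and the Appendix holds two remaining proofs.

## 2 Bounds valid for every convex set

We write $Z$ for a $N_p(0,I_p)$ vector independent of any random parameter, $B_q$ for the unit $\ell_q$ ball, and $h_K(v)=\max_{y\in K}\langle v,y\rangle$. The standard bounds for intervals and cubes [4] give
$$R_N(K)\ge c\min\{1,{\rm diam}(K)^2\},\qquad R_N(\varepsilon B_2)\ge c\min\{p,\varepsilon^2\}. \tag{2.1}$$
For $\theta\in K$, the point $y=\Pi_K(\theta+Z)$ satisfies $\|y-\theta\|^2\le\langle Z,y-\theta\rangle$. Hence
$$R(\theta,\delta_{\rm mle})\le E\langle Z,\Pi_K(\theta+Z)\rangle\le E\,h_K(Z). \tag{2.2}$$

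Put $\omega(u)=\min\{u,\sqrt{u\log(e+u)}\}$ for $u>0$. Both $\omega(u)$ and $u/\omega(u)$ are nondecreasing.

**Theorem 2.1.** *For every compact convex $K\subset\mathbb R^p$ with more than one point,*

**(a)** $R_N(K)\ge c\,\omega(R_L(K))$;

**(b)** $R_N(K)\ge R_{\rm mle}(K)^2/(2p)$.

Part (b) is the bound of [12] without logarithms, and is proved in the Appendix. Part (a) rests on two lemmas. The first adapts the D-optimal design argument of Kiefer and Wolfowitz [8].

**Lemma 2.1.** *There is a probability measure $\pi$ on $K$, with mean $\mu$ and covariance $\Sigma$, such that the following hold for $M=(I_p+\Sigma)^{-1/2}$ and $D={\rm tr}\{\Sigma(I_p+\Sigma)^{-1}\}$:*

**(a)** *$\|M(\theta-\mu)\|^2\le D$ on $K$, with equality $\pi$-almost surely;*

**(b)** $R_L(K)\le2D$.

**Proof.** **(a)** By weak compactness, some $\pi$ maximizes $\log\det(I_p+\Sigma)$. Mixing it with a point mass of weight $s$ at $\theta\in K$ gives the covariance $(1-s)\Sigma+s(1-s)(\theta-\mu)(\theta-\mu)'$. The derivative of the objective at $s=0$ is $\|M(\theta-\mu)\|^2-D$. This is nonpositive, and it has $\pi$-mean zero.

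**(b)** The estimator $\mu+\Sigma(I_p+\Sigma)^{-1}(X-\mu)$ has risk ${\rm tr}\{\Sigma^2(I_p+\Sigma)^{-2}\}+\|M^2(\theta-\mu)\|^2$. Each term is at most $D$. □

We shall use averages of draws from $\pi$ to build a difficult prior. The obstacle is that $\Sigma$ may have a few enormous eigenvalues, and the data in those directions could identify the individual draws. The next lemma prevents this by adding a small, self-similar perturbation. We write $\mathcal I$ for mutual information.

**Lemma 2.2.** *Let $S_0,S_1,\ldots$ be i.i.d. with values in $K$, let $0<\beta<1$, and set*
$$\Xi=(1-\beta)\sum_{j\ge0}\beta^jS_j,\qquad Y=\Xi+Z.$$
*Then $\Xi\in K$ and $\mathcal I(S_0;Y)\le R_N(K)\log(1/\beta)$.*

**Proof.** Since $K$ is closed and convex, $\Xi\in K$. Let $J(s)=\mathcal I(\Xi;s\Xi+Z)$. The identity of Guo, Shamai and Verdú [6], valid for any square integrable $\Xi$, states that
$$J'(s)=\frac1s\,E\big\|s\Xi-E[s\Xi\mid s\Xi+Z]\big\|^2,\qquad s>0.$$
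The expectation is the Bayes risk of a prior on $sK$. For $s\le1$, a translate of $sK$ lies in $K$, so $J'(s)\le R_N(K)/s$.

Now $\Xi=(1-\beta)S_0+\beta\tilde\Xi$, where $\tilde\Xi$ is distributed as $\Xi$ and is independent of $S_0$. With $\mathcal H$ denoting differential entropy,
$$\mathcal I(S_0;Y)=\mathcal H(\Xi+Z)-\mathcal H(\beta\tilde\Xi+Z)=J(1)-J(\beta).$$
Integrating the bound on $J'$ completes the proof. □

**Proof of Theorem 2.1(a).** Take $\pi,M,D$ from Lemma 2.1, and translate so that $\mu=0$. If $D<2^{16}$, then $R_L\le\min\{2^{17},{\rm diam}(K)^2\}\le CR_N$ by (2.1). It therefore suffices to show that
$$R_N\ge 2^{-11}\sqrt{D\log D}\qquad\text{when }D\ge2^{16}. \tag{2.3}$$

Set $n=\lceil\sqrt{D/\log D}\,\rceil$, $\tau=D/n$ and $\beta=1/32$. Then
$$n\le\sqrt D,\qquad \tau\ge\tfrac12\sqrt{D\log D},\qquad \tau\ge\sqrt D\ge256.$$
If $R_N>\beta^2\tau$, then (2.3) holds. Assume from now on that $R_N\le\beta^2\tau$.

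*Step 1: estimating an average.* Let $U_1,\dots,U_n$ be i.i.d. with law $\pi$. Take their average as $S_0$ in Lemma 2.2, and keep the notation of that lemma and its proof. Put
$$V_i=MU_i,\qquad \bar V=MS_0,\qquad W=M\,E[\Xi\mid Y],\qquad \zeta=W-\bar V.$$
The $V_i$ are centered, $\|V_i\|^2=D$, and ${\rm Cov}(V_i)\preceq I_p$. It follows that $E\langle V_i,V_j\rangle^2\le D$ for $i\ne j$, that $E\|\bar V\|^2=\tau$, and that
$$E\|W\|^2\le E\|M\Xi\|^2=\frac{1-\beta}{1+\beta}\,\tau\le\tau .$$

Write $\zeta=(W-M\Xi)+\beta(M\tilde\Xi-\bar V)$. Since $M$ is a contraction and a Bayes risk is at most $R_N$,
$$(E\|\zeta\|^2)^{1/2}\le\sqrt{R_N}+\beta\sqrt{2\tau}\le(1+\sqrt2)\beta\sqrt\tau. \tag{2.4}$$

*Step 2: the estimate is correlated with each summand.* By choosing signs, we obtain
$$\sum_{i=1}^n|\langle V_i,\zeta\rangle|\le\|\zeta\|\Big(nD+\sum_{i\ne j}|\langle V_i,V_j\rangle|\Big)^{1/2}.$$
The quantity in parentheses has mean at most $nD+n^2\sqrt D\le2nD$. The pairs $(V_i,\zeta)$ are identically distributed. So the Cauchy–Schwarz inequality and (2.4) give
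$$E|\langle V_1,\zeta\rangle|\le(2+\sqrt2)\beta\tau\le\tau/8.$$

Moreover, $\langle V_1,\bar V\rangle-\tau=n^{-1}\sum_{j\ge2}\langle V_1,V_j\rangle$ has second moment at most $\tau$. Its absolute mean is thus at most $\sqrt\tau\le\tau/8$. Hence $E|\langle V_1,W\rangle-\tau|\le\tau/4$, and
$$P\big(\langle V_1,W\rangle\ge\tau/2\big)\ge1/2. \tag{2.5}$$

*Step 3: the information this requires.* Under the product of the laws of $U_1$ and $Y$, the variable $\langle V_1,W\rangle$ has second moment at most $E\|W\|^2\le\tau$. Under that product law, the event in (2.5) has probability at most $4/\tau$. The data processing inequality, applied to its indicator, yields
$$\mathcal I(U_1;Y)\ge\tfrac12\log(\tau/4)-\log2=\tfrac12\log(\tau/16)\ge\tfrac18\log D.$$

The $U_i$ are independent, and $Y$ depends on them only through $S_0$. By Lemma 2.2,
$$\tfrac n8\log D\le\sum_{i=1}^n\mathcal I(U_i;Y)\le\mathcal I(U_1,\dots,U_n;Y)\le\mathcal I(S_0;Y)\le R_N\log32 .$$
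Since $n\log D\ge\sqrt{D\log D}$, this proves (2.3). □

**Corollary 2.1.** *For $p\ge2$ and every such $K$,*
$$\min\{R_{\rm mle},R_{\rm tlx}\}\le C(p/\log p)^{1/3}R_N.$$

**Proof.** Let $u=\min\{R_{\rm mle},R_{\rm tlx}\}$. By (1.2) and Theorem 2.1,
$$\frac u{R_N}\le\min\Big\{\frac{Cu}{\omega(u)},\ \frac{2p}u\Big\}.$$
The first bound is nondecreasing in $u$ and the second is decreasing. At $u=p^{2/3}(\log p)^{1/3}$, both are at most $C(p/\log p)^{1/3}$. □

## 3 Lower bounds for all truncated linear estimators

### 3.1 A geometric criterion

Sets on which both linear estimation and maximum likelihood fail can be built as Cartesian products. Such a construction need not defeat (1.1), because $A$ can treat the factors separately. Instead, we use sets that contain a small ball and have sharp tips spread evenly over all directions.

**Theorem 3.1.** *Let $K=-K$ be compact and convex, with $\varepsilon B_2\subset K$. Let $\theta$ be a random point of $K$ with $\|\theta\|=m$ and $E\,\theta\theta'=(m^2/p)I_p$, where*
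$$0<\varepsilon\le m,\qquad 100\,m^2\le\varepsilon\sqrt p. \tag{3.1}$$
*Suppose that, for some $0<t\le m/2$, almost surely*
$$K\cap(\theta+tB_2)\subset\theta+\tfrac12K. \tag{3.2}$$
*Then $R_T(K)\ge t^2/8$.*

**Proof.** Suppose that an estimator $\delta$ of the form (1.1) has maximum risk below $t^2/8$. The vector $N(x)=Q(Ax+b-\delta(x))$ is normal to $K$ at $\delta(x)$, so
$$\langle N(x),\delta(x)\rangle=h_K(N(x))\ge\varepsilon\|N(x)\|. \tag{3.3}$$
Choose a matrix $G$ minimizing $\|Q(A-G)\|_F$ subject to $\|G\|_F\le2m$, and put $H=Q(A-G)$. We shall show that $H=0$, and that this is impossible.

*Step 1: opposite signals with the same noise.* Let $y^\pm=\delta(Z\pm\theta)$ and $N^\pm=N(Z\pm\theta)$. Let $\mathcal E$ be the event on which
$$\|y^+-\theta\|\le t,\qquad \|y^-+\theta\|\le t,$$
$$\|G\theta\|^2\le\frac{8m^2}p\|G\|_F^2,\qquad \|H\theta\|^2\le\frac{8m^2}p\|H\|_F^2.$$
By Markov's inequality, each condition fails with probability at most $1/8$. Thus $P(\mathcal E)\ge1/2$. Define
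$$\Delta=y^+-y^-,\qquad g=2G\theta,\qquad \bar y=\tfrac12(y^++y^-),\qquad \bar N=\tfrac12(N^++N^-).$$
On $\mathcal E$, using (3.1),
$$\|\bar y\|\le m/2,\qquad m\le\|\Delta\|\le3m,\qquad \|g\|\le 4\sqrt8\,m^2/\sqrt p\le\varepsilon/2\le m/2. \tag{3.4}$$

*Step 2: the normal vectors are small on $\mathcal E$.* By (3.2) and symmetry, both $y^+-\theta$ and $y^-+\theta$ lie in $\frac12K$. Hence $y^++y^-\in K$, and (3.3) gives
$$\langle N^+,\Delta\rangle=2h_K(N^+)-\langle N^+,y^++y^-\rangle\ge\varepsilon\|N^+\|.$$
Likewise, $-\langle N^-,\Delta\rangle\ge\varepsilon\|N^-\|$. Since $\|g\|\le\varepsilon/2$,
$$\langle N^+-N^-,\Delta-g\rangle\ge\frac\varepsilon2\big(\|N^+\|+\|N^-\|\big)\ge\varepsilon\|\bar N\|.$$

By definition, $N^+-N^-=Q(2A\theta-\Delta)=2H\theta-Q(\Delta-g)$. Therefore
$$\varepsilon\|\bar N\|+(\Delta-g)'Q(\Delta-g)\le2\langle H\theta,\Delta-g\rangle. \tag{3.5}$$
As $\|\Delta-g\|\le4m$, it follows that on $\mathcal E$
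$$\|\bar N\|\le\frac{8\sqrt8\,m^2}{\varepsilon\sqrt p}\|H\|_F\le\frac14\|H\|_F. \tag{3.6}$$

*Step 3: regression on the noise.* Given $\mathcal E$, each variable $\langle u,Z\rangle$ with $\|u\|=1$ has a density bounded by $\sqrt{2/\pi}$. A density bounded by $f$ has variance at least $1/(12f^2)$. Consequently, $\Gamma={\rm Cov}(Z\mid\mathcal E)\succeq I_p/9$.

For a square integrable vector $\xi$, let $L(\xi)={\rm Cov}(\xi,Z\mid\mathcal E)\,\Gamma^{-1}$ be its matrix of regression coefficients on $Z$. The variance explained by a regression is at most the total variance, so
$$\|L(\xi)\|_F^2\le9\,{\rm tr}\{L(\xi)\Gamma L(\xi)'\}\le9\,E[\|\xi\|^2\mid\mathcal E].$$

By (3.4), the matrix $G_1=L(\bar y)$ satisfies $\|G_1\|_F\le3m/2$. It is thus feasible in the problem defining $G$. The identity $\bar N=Q(AZ+b-\bar y)$ gives $L(\bar N)=Q(A-G_1)$. By the minimality of $G$ and (3.6),
$$\|H\|_F\le\|L(\bar N)\|_F\le\tfrac34\|H\|_F.$$
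Hence $H=0$. Since $Q$ is positive definite, (3.5) now forces $\Delta=g$ on $\mathcal E$. This contradicts (3.4). □

### 3.2 An extremal set

**Proof of Theorem 1.1(a).** By (1.2) and Corollary 2.1, only the lower bound on $\sup_KR_T/R_N$ remains. This ratio is at least one, so we may assume that $p$ is large. Let
$$K={\rm conv}(rB_1\cup\varepsilon B_2),\qquad r=p^{1/3}(\log p)^{1/6},\qquad \varepsilon=100\,r^2/\sqrt p. \tag{3.7}$$
For large $p$ we have $\varepsilon\le r/2$.

Let $\theta$ be uniform on $\{re_1,\dots,re_p\}$, where the $e_i$ are the coordinate vectors. The moment conditions of Theorem 3.1 and (3.1) hold with $m=r$. We verify (3.2) with $t=r/8$.

Fix $\theta=re_i$. Write $y\in K$ as a convex combination of the points $\pm re_j$ and one point of $\varepsilon B_2$. Separating out $re_i$ gives $y=(1-s)\theta+s\tilde y$, with $s\in[0,1]$, $\tilde y\in K$ and $\tilde y_i\le\varepsilon\le r/2$. If $\|y-\theta\|\le r/8$, the $i$th coordinate shows that $s\le1/4$. Then $y-\theta=s(\tilde y-\theta)\in\frac12K$, as required. Theorem 3.1 yields
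$$R_T(K)\ge r^2/512.$$

To bound $R_N(K)$, use the estimator $\Pi_{rB_1}(X)$. Every $\theta\in K$ is within $\varepsilon$ of some $u\in rB_1$. Since projections are $1$-Lipschitz,
$$\|\Pi_{rB_1}(\theta+Z)-\theta\|\le\|\Pi_{rB_1}(u+Z)-u\|+2\varepsilon.$$
Apply (2.2) to $rB_1$, and use $E\|Z\|_\infty\le\sqrt{2\log(2p)}$. This gives
$$R_N(K)\le2r\sqrt{2\log(2p)}+8\varepsilon^2\le Cp^{1/3}(\log p)^{2/3}.$$
Since $r^2=p^{2/3}(\log p)^{1/3}$, we conclude that $R_T(K)/R_N(K)\ge c(p/\log p)^{1/3}$. □

**Remark 1.** On the set (3.7), both $R_L$ and $R_{\rm mle}$ are at least $r^2/512$. The two inequalities of Theorem 2.1 are therefore attained, up to constants, on the same set. The estimator that attains the minimax order there ignores the small ball $\varepsilon B_2$ and projects onto $rB_1$.

### 3.3 The $\ell_q$ balls

For $\delta_{\rm mle}$, the order in the lower bound below was found in [1, Propositions 1 and 2]. We use sparse vectors of the same form to extend it to the whole class (1.1).

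**Theorem 3.2.** *Let $1<q\le2$, $r>0$ and $\rho=\min\{r^2,\ rp^{1-1/q},\ p\}$. Then*
$$c\,\rho\le R_T(rB_q)\le R_{\rm mle}(rB_q)\le C_q\,\rho,$$
*where $c$ is absolute and $C_q$ depends only on $q$.*

**Proof.** Clearly $R_{\rm mle}\le\min\{4r^2,p\}$. With $q^*=q/(q-1)$, inequality (2.2) also gives
$$R_{\rm mle}\le rE\|Z\|_{q^*}\le r\big(pE|Z_1|^{q^*}\big)^{1/q^*}.$$
This proves the upper bound.

For the lower bound, $rB_q$ contains $\varepsilon B_2$ with $\varepsilon=rp^{1/2-1/q}$. If $100\varepsilon>\sqrt p$, then $R_T\ge R_N\ge cp$ by (2.1). Suppose instead that $100\varepsilon\le\sqrt p$.

Put $m_n=rn^{1/2-1/q}$ for $1\le n\le p$. This sequence is nonincreasing from $r$ to $\varepsilon$, and $m_{n-1}^2\le2m_n^2$. There is thus a least $n$ with $100m_n^2\le\varepsilon\sqrt p$. For this $n$,
$$m_n^2\ge\min\{r^2,\varepsilon\sqrt p/200\}\ge\rho/200.$$
Let $\theta$ have a uniformly chosen support $S$ of size $n$, with entries $\pm rn^{-1/q}$ carrying independent symmetric signs. The moment conditions of Theorem 3.1 and (3.1) hold with $m=m_n$.

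Suppose that $y\in rB_q$ and $\|y-\theta\|\le m_n/12$. Hölder's inequality gives $\|(y-\theta)_S\|_q\le r/12$, so $\|y_S\|_q\ge11r/12$. Hence
$$\|y-\theta\|_q^q\le r^q\big\{12^{-q}+1-(11/12)^q\big\}\le r^q/4\le(r/2)^q.$$
Thus (3.2) holds with $t=m_n/12$, and Theorem 3.1 completes the proof. □

**Example 1.** Fix $q\in(1,2)$ and take $r=p^{1-1/q}$. For large $p$, the minimax risk of $rB_q$ has order $r^q(\log p)^{1-q/2}$, with constants depending on $q$ ([3]; see also [1, (9b)]). By Theorem 3.2, the ratio $R_T/R_N$ has order
$$p^{\,3-q-2/q}\,(\log p)^{q/2-1}.$$
The exponent of $p$ is largest at $q=\sqrt2$, where it equals $3-2\sqrt2\approx0.17$. Every truncated linear estimator is therefore polynomially inefficient already on these classical sets.

## 4 Concluding remarks

The two estimators compared in [9] complement each other. By Theorem 2.1, $\delta_{\rm tlx}$ can lose a large factor only when its risk is large, and $\delta_{\rm mle}$ only when its risk is small relative to $p$. The exponent $1/3$ arises where these restrictions meet. By rescaling $K$, Theorem 1.1 holds for any known noise variance.

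Theorem 1.1 concerns worst cases over $K$. It does not assert that $R_T(K)$ and $\min\{R_{\rm mle}(K),R_{\rm tlx}(K)\}$ are comparable for each $K$, and we have no geometric formula for $R_T(K)$. We have not tried to optimize constants. Finally, Theorem 3.1 requires $(A,b,Q)$ to be chosen before the data are seen.

## 5 Appendix

### Proof of Theorem 2.1(b)

We use the law of $\delta_{\rm mle}(X)$ as a prior. This is close in spirit to the bound on the variance of least squares by Kur, Putterman and Rakhlin [10].

Fix $\theta\in K$ and let $F(z)=\Pi_K(\theta+z)$. This map is $1$-Lipschitz, so $\|\nabla F\|_F\le\sqrt p$ almost everywhere. Let $\delta$ be any estimator, and let $\bar R$ be its maximum risk. After projection, we may assume that $\delta$ takes values in $K$.

The function $\psi(u)=E_u\delta(X)$ is then smooth, with bounded derivative $\nabla\psi(u)={\rm Cov}_u(\delta(X),X)$. Bessel's inequality gives
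$$\|\psi(u)-u\|^2+\|\nabla\psi(u)\|_F^2\le R(u,\delta)\le\bar R,\qquad u\in K. \tag{5.1}$$

Write $U=F(Z)$. Apply (2.2), then Stein's identity [13] to the Lipschitz map $\psi\circ F$, and finally (5.1) at $u=U$:
$$\begin{aligned}
R(\theta,\delta_{\rm mle})&\le E\langle Z,U-\psi(U)\rangle+E\,{\rm tr}\{\nabla\psi(U)\nabla F(Z)\}\\
&\le\sqrt p\,\Big\{\big(E\|U-\psi(U)\|^2\big)^{1/2}+\big(E\|\nabla\psi(U)\|_F^2\big)^{1/2}\Big\}\\
&\le\sqrt{2p\bar R}.
\end{aligned}$$
Take the supremum over $\theta$ and the infimum over $\delta$. □

### Proof of Theorem 1.1(b)

*Upper bounds.* By (1.2) and Theorem 2.1(a),
$$R_{\rm tlx}/R_N\le R_L/R_N\le Cp/\omega(p)\le C\sqrt{p/\log p}.$$
If ${\rm diam}(K)\le1$, then $R_{\rm mle}\le{\rm diam}(K)^2\le CR_N$ by (2.1). Otherwise $R_N\ge c$, and Theorem 2.1(b) gives $R_{\rm mle}/R_N\le\sqrt{2p/R_N}\le C\sqrt p$.

*Lower bound for $\delta_{\rm tlx}$.* Take $K=\sqrt p\,B_1$. By (2.2), $R_N\le\sqrt{2p\log(2p)}$. By uniqueness, the linear minimax estimator commutes with signed permutations, so it has the form $aX$. Its maximum risk is $a^2p+(1-a)^2p$, and therefore $a=1/2$.

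Projection onto an $\ell_1$ ball is soft thresholding, so the first coordinate of $\delta_{\rm tlx}(X)$ is at most $|X_1|/2$. At $\theta=\sqrt p\,e_1$ we have $E|X_1|\le\sqrt{p+1}$. The squared bias is thus at least $(\sqrt p-\frac12\sqrt{p+1})^2\ge p/7$. This gives the lower bound for $R_{\rm tlx}$, and hence for $R_L$.

*Lower bound for $\delta_{\rm mle}$.* We use a double cone, in the manner of the examples in [2] and [12]. For large $p$, take $K={\rm conv}(B_2\cup\{\pm re_1\})$ with $r=p^{1/4}/2$. The estimator $X_1e_1$ shows that $R_N\le2$.

Suppose that $y=\Pi_K(v)$ has $y_1>1$. Then $re_1$ has positive weight in a convex representation of $y$, so it also maximizes $\langle v-y,\cdot\rangle$ over $K$. Thus
$$r(v_1-y_1)=h_K(v-y)\ge\|v-y\|.$$
Since also $ry_1>r\ge\|y\|$, we obtain $rv_1>\|v\|$.

At $\theta=re_1$, however, $rX_1/\|X\|\to1/4$ in probability as $p\to\infty$. So the first coordinate of $\delta_{\rm mle}(X)$ is at most $1$ with probability tending to one. Hence $R_{\rm mle}\ge(1-o(1))\sqrt p/4$, which completes the proof. □

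## References

[1] L. Aolaritei, M. I. Jordan, R. Pathak, and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.

[2] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

[3] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303, 1994.

[4] D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18:1416–1437, 1990.

[5] J. Freyberger and J. Kappenberg. Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725, 2026.

[6] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

[7] A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462, 2012.

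[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] O. Kortbi and É. Marchand. Truncated linear estimation of a bounded multivariate normal mean. Manuscript, Université de Sherbrooke, May 2011.

[10] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *Advances in Neural Information Processing Systems*, 36, 2023.

[11] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.

[12] A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

[13] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

[14] L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics*, 41:2149–2175, 2013.

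[15] *Sharp worst-case minimax risk bounds for projected nearest neighbor estimator.* Preprint, arXiv:2612.45530.
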